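# Limit laws for the number, positions and sizes of the posterior clusters in a class of Dirichlet process mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limiting form of the posterior clusters in three univariate Dirichlet process mixtures whose components share a random precision $k$: random Bernstein polynomials, mixtures of beta densities, and location mixtures of normal densities. On the unit interval, the true density is bounded above and below and has exact regularity $\alpha$, with $\alpha<1$ in the Bernstein case. The prior on $k$ has stretched exponential tails no lighter than $\exp(-C\sqrt k)$. We show that $k=n^{2/(2\alpha+1)+o(1)}$ and that the number of clusters is asymptotic to $\{\alpha k\log n/(4\alpha+2)\}^{1/2}$. The clusters become equally spaced in the Fisher metric, so their positions follow the arcsine law for every such density. Their relative sizes are the true probabilities of the gaps between them. For normal mixtures, under tail and prior mass conditions, the corresponding laws hold on every compact interval.

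*Keywords:* Bernstein polynomials, Bayesian nonparametrics, Random partitions, Frequentist asymptotics.

## 1 Introduction

A Dirichlet process mixture provides both a density estimate and a partition of the observations into clusters (Antoniak, 1974; Lo, 1984). Much more is known about the first than about the second. For proportions, that is, compositions with two parts, a standard model is the random Bernstein polynomial of Petrone (1999),

$$
\sum_{j=0}^{k}G\Big(\Big(\frac{j}{k+1},\frac{j+1}{k+1}\Big]\Big)\,\mathrm{beta}(y\mid j+1,k-j+1),\tag{1}
$$

where $k$ is random and $G$ is a Dirichlet process. Barrientos et al. (2015) extended it to the simplex. The rates obtained there and by Ghosal (2001) are slower than minimax. To reach the minimax rate up to logarithms, for regularity at most one, Kruijer & van der Vaart (2008) merged the beta densities into about $\sqrt k$ groups of equal size. Barrientos et al. (2017) carried this out on the simplex. Their work suggests a question. The Dirichlet process groups the data by itself, so which grouping does the posterior choose when none is imposed?

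Available results on posterior clusters mostly concern a fixed kernel. For data from a finite mixture, Miller & Harrison (2014) proved that the number of clusters is inconsistent for the number of components. Ascolani et al. (2023) showed that a prior on the total mass can restore consistency, and Ascolani (2026) studied the posterior of the mixing measure and its consequences for clustering. Rajkowski (2019) analysed the modal partition for a normal kernel of fixed covariance. In density estimation the kernel must shrink with the sample size. The rate proofs of Rousseau (2010) and Shen et al. (2013) then use mixtures with $n^{1/(2\alpha+1)}$ components, up to logarithmic factors. We know of no earlier result in this regime that gives the number of clusters to first order, or their positions or sizes.

We determine all three for model (1), for its version with continuous locations, and for normal location mixtures, under the assumptions of Section 2. The posterior arranges its clusters like the nodes of a quadrature rule with asymptotically the fewest possible nodes. On the unit interval they are spaced like Chebyshev points. Their limiting distribution is the Jeffreys prior, regardless of the modes of the true density and of the shape of the baseline distribution. Thus, in this regime, the arrangement of the clusters reflects the kernel rather than subpopulations.

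The main difficulty is a sharp upper bound on the number of clusters. We obtain it from the matrix model of Killip & Nenciu (2004), which shows that each complex moment of $G$ fixed by the data accounts for at most one cluster. The link between such matrix models at high temperature and Dirichlet processes is known; see Nakano et al. (2025). Our lower bound and equal spacing come from a rank argument in the spirit of Landau (1967). Ma et al. (2024) used trigonometric moment matrices in a related way to bound the number of components needed to approximate a normal mixture.

## 2 The Dirichlet process mixture models and properties

For $k\in\mathbb N$ and $x\in[0,1]$, put $\psi_k(y\mid x)=\mathrm{beta}(y\mid kx+1,\,k(1-x)+1)$. Consider

$$
y_i\mid k,\theta_i\overset{ind.}{\sim}\psi_k(\cdot\mid x_k(\theta_i)),\qquad \theta_i\mid G\overset{i.i.d.}{\sim}G,\qquad G\sim DP(MG_0),\qquad k\sim\rho,\tag{2}
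$$

with $M>0$ fixed and $k$ independent of $G$. The *beta model* has $x_k(\theta)=\theta$. The *Bernstein model*, which is (1), has $x_k(\theta)=x_k^B(\theta)=(\lceil(k+1)\theta\rceil-1)/k$, with $x_k^B(0)=0$.

The clusters are the distinct values $\vartheta_1<\dots<\vartheta_{K_n}$ among $\theta_1,\dots,\theta_n$. Their multiplicities are $n_1,\dots,n_{K_n}$.

The first theorem shows the mechanism in its simplest form and holds for every data set. We write $(a)_n=a(a+1)\cdots(a+n-1)$.

**Theorem 1.** *Consider a Dirichlet process mixture with total mass $M$ and uniform baseline distribution on the circle. Suppose that the likelihood of each observation, as a function of $\theta$, is a nonzero nonnegative trigonometric polynomial of degree at most $J$. Then, for every $s\ge1$,*

$$
E\big(s^{K_n}\mid y_1,\dots,y_n\big)\le s^J\,\frac{(sM)_n}{(M)_n}.
$$

The last ratio is the prior expectation of $s^{K_n}$. In this sense the data add at most $J$ clusters to those created by the prior.

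Let $E_m(f,I)$ be the $L_2(I)$-distance from $f$ to the polynomials of degree at most $m$. A density on $[0,1]$ has *exact regularity* $\alpha\in(0,\infty)$ if, for some compact interval $I_0\subset(0,1)$,

$$
E_m(f,[0,1])\le m^{-\alpha+o(1)},\qquad E_m(f,I_0)\ge m^{-\alpha-o(1)}\qquad(m\to\infty).\tag{3}
$$

The first inequality holds for every $\alpha$-Hölder density, by Jackson's theorem. The second says that $f$ is no smoother than this. For example, a piecewise smooth density with a jump has exact regularity $1/2$. Put

$$
t(x)=2\arcsin\sqrt x\in[0,\pi],\qquad m_k=\Big(\frac{\alpha\,k\log n}{4\alpha+2}\Big)^{1/2}.
$$

The function $t$ is arc length in the Fisher metric $dx^2/\{x(1-x)\}$.

**Theorem 2.** *Let $y_1,\dots,y_n\overset{i.i.d.}{\sim}F$, where $F$ has a density $f$ of exact regularity $\alpha$. Assume that $f$ and the density of $G_0$ are bounded and bounded away from zero on $[0,1]$. Assume also that, for positive constants $B_1,B_2,\beta_1,\beta_2,\beta_3$,*

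$$
B_1\exp(-\beta_1k^{1/2})\le\rho(k)\le B_2\exp(-\beta_2k^{\beta_3}),\qquad k\in\mathbb N .
$$

*Consider the beta model with any $\alpha>0$, or the Bernstein model with $\alpha\in(0,1)$. Set $\vartheta_{K_n+1}=1$. The following limits hold in posterior probability, in $F^n$-probability:*

$$
\frac{\log k}{\log n}\to\frac{2}{2\alpha+1},\qquad \frac{K_n}{m_k}\to1,\tag{4}
$$

$$
\sum_{j=1}^{K_n}\Big|t(\vartheta_{j+1})-t(\vartheta_j)-\frac{\pi}{K_n}\Big|\to0,\qquad
\sum_{j=1}^{K_n}\Big|\frac{n_j}{n}-F\big((\vartheta_j,\vartheta_{j+1}]\big)\Big|\to0.\tag{5}
$$

It follows that $K_n=n^{1/(2\alpha+1)+o(1)}$ and that $K_n^{-1}\sum_j\delta_{\vartheta_j}$ converges to the $\mathrm{beta}(1/2,1/2)$ law. The first limit in (5) is stronger than this, because it fixes all but a vanishing fraction of the individual gaps to first order.

The condition on $\rho$ allows the tails $\exp(-\beta\sqrt k)$ used by Barrientos et al. (2017) in dimension one. It excludes geometric and Poisson priors.

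The same behaviour occurs in the *normal model*. Here $y_i\mid k,\theta_i\sim N(\theta_i,1/k)$, the baseline $G_0$ is a normal distribution, and $\sqrt k$ has a gamma distribution. Let $\Pi$ be the induced prior on densities $p$.

**Theorem 3.** *Consider the normal model. Let $y_1,\dots,y_n\overset{i.i.d.}{\sim}F$, whose density $f$ is bounded away from zero on compact sets and satisfies $f(y)\le Ce^{-cy^2}$. For some $\alpha>0$, assume that $\int_{|\xi|>m}|\hat f(\xi)|^2d\xi\le m^{-2\alpha+o(1)}$ and that the second inequality in (3) holds on some compact interval. Assume also that, for some $\tilde\epsilon_n=n^{-\alpha/(2\alpha+1)+o(1)}$,*

$$
\Pi\Big\{p:\int f\log\frac fp\le\tilde\epsilon_n^2,\ \int f\log^2\frac fp\le\tilde\epsilon_n^2\Big\}\ge e^{-n\tilde\epsilon_n^2}.\tag{6}
$$

*Fix a compact interval $I$ of positive length. Let $\vartheta_1<\dots<\vartheta_K$ be the clusters in $I$, with sizes $n_1,\dots,n_K$, and let $\vartheta_{K+1}=\max I$. Then, in the sense of Theorem 2, $\log k/\log n\to2/(2\alpha+1)$ and*

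$$
\frac K{m_k}\to\frac{|I|}\pi,\qquad\sum_{j=1}^K\Big|\vartheta_{j+1}-\vartheta_j-\frac{|I|}K\Big|\to0,\qquad\sum_{j=1}^K\Big|\frac{n_j}n-F\big((\vartheta_j,\vartheta_{j+1}]\big)\Big|\to0 .
$$

Condition (6) is the usual prior mass condition. Kruijer et al. (2010) and Shen et al. (2013) establish bounds of this form under local Hölder assumptions.

We do not treat component-specific precisions, the Bernstein model with $\alpha\ge1$, or dimensions greater than one.

## 3 Proofs

### 3.1 Proof of Theorem 1

Write $E_M$ for expectation under the Dirichlet process with mass $M$ and uniform baseline on the unit circle. We first show that, for every measurable $\Lambda\ge0$ depending only on the moments $\int z^l\,dG$, $1\le l\le J$,

$$
E_{M'}\Lambda\le(M'/M)^JE_M\Lambda,\qquad M'\ge M.\tag{7}
$$

These moments are a continuous function of the first $J$ Verblunsky coefficients $a_0,\dots,a_{J-1}$ of the measure (Simon, 2005, Chapter 1).

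We use the following result of Killip & Nenciu (2004, Section 4). Let $z_1,\dots,z_N$ on the circle have joint density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. Give them weights that are $\mathrm{Dirichlet}(\beta/2,\dots,\beta/2)$ and independent of the points. Then the Verblunsky coefficients of the resulting measure are independent. For $j\le N-2$, the coefficient $a_j$ has density proportional to $(1-|a|^2)^{\beta(N-j-1)/2-1}$ on the unit disc.

Take $\beta=2M/N$, $r=1-1/N$ and $\bar z_l=N^{-1}\sum_iz_i^l$. By Jensen's inequality, the normalizing constant of the point density, relative to independent uniform points, is at least one. Since $|z-z'|^2\le|z-rz'|^2/r$ on the circle,

$$
\prod_{i<j}|z_i-z_j|^{\beta}\le CN^M\exp\Big(-MN\sum_{l\ge1}\frac{r^l|\bar z_l|^2}{l}\Big).
$$

Hence every $\bar z_l$ tends to zero in probability, and the empirical distribution of the points tends to the uniform law.

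Given the points, the measure is a Dirichlet process with mass $M$ and that empirical distribution as baseline. It therefore converges in law to the Dirichlet process with uniform baseline (Sethuraman & Tiwari, 1982). So the first $J$ moments of the latter are distributed as a fixed function of $J$ independent variables with density

$$
\frac M\pi(1-|a|^2)^{M-1}.
$$

Replacing $M$ by $M'$ multiplies this density by at most $M'/M$. This proves (7).

By the Pólya urn formula, the marginal likelihood has the form $Z(M)=(M)_n^{-1}\sum_jM^jW_j$. Here the $W_j$ do not depend on $M$, and the $j$th term corresponds to $K_n=j$. Therefore

$$
E(s^{K_n}\mid y_1,\dots,y_n)=\frac{(sM)_nZ(sM)}{(M)_nZ(M)}.
$$

The likelihood of $G$ depends only on its first $J$ moments, so (7) gives $Z(sM)\le s^JZ(M)$. $\square$

### 3.2 Proof of Theorem 2

Put $N_n=n^{1/(2\alpha+1)}$ and $\epsilon_n=N_n^{-\alpha}$. Then

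$$
n\epsilon_n^2=N_n,\qquad \exp\{-(2m_k)^2/(2k)\}=\epsilon_n .
$$

Throughout, $n$ is large and $c,C$ are positive constants that may change. We write $A\preceq B$ if $A\le n^{o(1)}B$ with a deterministic, uniform $o(1)$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The phrase *with high probability* (w.h.p.) refers to drawing the data from $F^n$ and then the parameters from the posterior. The Hellinger distance is $H$. For a finite measure $\gamma$, let $|\gamma|$ be its mass and put

$$
p_\gamma(y)=\int\psi_k(y\mid x_k(\theta))\,\gamma(d\theta).
$$

Divide $[0,1]$ into $\lceil\sqrt k\rceil$ *cells* of equal length in the variable $t$. We have

$$
\psi_k(y\mid x)=\psi_k(x\mid x)e^{-k\,\mathrm{KL}(x,y)},
$$

where $\mathrm{KL}$ is the Bernoulli divergence. It satisfies

$$
\tfrac14\{t(x)-t(y)\}^2\le\mathrm{KL}(x,y)\le\frac{(x-y)^2}{y(1-y)}.
$$

By Stirling's formula, $1/\psi_k(x\mid x)$ is of the order of $\{x(1-x)/k\}^{1/2}+1/k$, as is the length of the cell containing $x$. Since $|x_k(\theta)-\theta|\le1/k$, for $\theta$ in a cell $\mathcal C$ we get

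$$
\psi_k(y\mid x_k(\theta))\le C|\mathcal C|^{-1}\exp\big[-ck\{t(y)-t(\theta)\}^2\big].\tag{8}
$$

Say that $\theta$ and $y$ are *near* if $|t(\theta)-t(y)|\le\log n/\sqrt k$. Otherwise (8) is negligible, provided that $k$ is at most a power of $n$.

Let $\delta=(\log n)^{-6}$, $Y=[n^{-2},1-n^{-2}]$ and $Y_0=\{y:\delta/4\le t(y)\le\pi-\delta/4\}$. With probability tending to one, the data have these three properties, which we assume from now on.

(a) All $y_i$ belong to $Y$.

(b) Every interval $U\subset[0,1]$ contains between $cn|U|-C\log n$ and $Cn|U|+C\log n$ observations.

(c) $|\sum_ih(y_i)-n\int hf|\le n\epsilon_n\log n$ for every $h$ that vanishes off $Y_0$ and satisfies $|h|\le1$ and $|h'|\le N_n$ on $Y_0$.

Property (b) follows from Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$. Property (c) follows from Dudley's bound, because the class has uniform entropy $O(N_n/\epsilon)$ at radius $\epsilon$.

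Finally, split each interval $(j/(k+1),(j+1)/(k+1)]$ into $n^2$ equal *bins*, adding $0$ to the first bin. For $k\le n^3$ and $y\in Y$ we have $|\partial_x\log\psi_k(y\mid x)|\le Ck\log n$. So $\psi_k(y\mid x_k(\theta))$ varies by a factor $1+O(n^{-2}\log n)$ as $\theta$ ranges over a bin.

We need three lemmas. The first is a version of the moment matching argument of Ghosal & van der Vaart (2001).

**Lemma 1.** *Let $k\le n^3$. Let $E$ be a union of bins that meets $R$ cells, and let $\gamma$ be a measure on $E$ with $|\gamma|\le2$. Let $\Gamma$ be a gamma process on $E$ with shape measure $MG_0$ and rate one. With probability at least $\exp(-R\log^5n)$,*

$$
|\gamma|\le|\Gamma|\le|\gamma|+1/n\quad\text{and}\quad p_\Gamma\ge(1-1/n)p_\gamma-n^{-20}\ \text{ on }Y.
$$

*Proof.* Fix a cell $\mathcal C$, the $j$th from the closer endpoint of $[0,1]$. Let $Y_{\mathcal C}$ be the set of $y\in Y$ near some point of $\mathcal C$. If this set is nonempty, choose $x_0\in\mathcal C$ and $y_0\in Y_{\mathcal C}$. Then

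$$
\psi_k(y\mid x_k(\theta))=\psi_k(y_0\mid x_k(\theta))\,h(y)\,e^{u(\theta)v(y)},
$$

where $u=k(x_k(\theta)-x_0)$, $v=\operatorname{logit}y-\operatorname{logit}y_0$, and $h$ does not depend on $\theta$.

On $\mathcal C$ we have $|u|\le Cj$. On $Y_{\mathcal C}$ we have $|v|\le4\log n$, and also $|v|\le C\log n/j$ when $j\ge C\log n$. Thus $|uv|\le C\log^2n$. The Taylor polynomial of degree $D=\lceil\log^3n\rceil$ therefore approximates $e^{uv}$ with negligible relative error.

By Carathéodory's theorem, we may replace $\gamma$ on $\mathcal C\cap E$ by a measure with at most $D+3$ atoms, keeping the integrals of $1$ and of $\psi_k(y_0\mid x_k(\theta))u(\theta)^l$ for $l\le D$. If $Y_{\mathcal C}$ is empty, we keep only the mass. The mixture changes by a negligible relative amount on $Y_{\mathcal C}$, and by a negligible absolute amount on the rest of $Y$.

After this is done in every cell, at most $R(D+3)$ bins $U$ carry mass, say $w_U$. It suffices that $\Gamma(U)\in[w_U,w_U+n^{-4}]$ for each of them and that the remaining mass of $\Gamma$ is at most $n^{-4}$. These events are independent, and each has probability at least $n^{-C}$. $\square$

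The second lemma is a stable form of Theorem 1. For a measure $\gamma$ on the circle $\mathbb R/\pi\mathbb Z$, put $\mathbf c(\gamma)=(\int e^{2ilt}d\gamma)_{0\le l\le J}$. Let $N(\gamma)$ count the atoms of mass at least $n^{-3}$.

**Lemma 2.** *Let $\Gamma$ be a gamma process on $\mathbb R/\pi\mathbb Z$ with rate $n$. Suppose that its shape measure has a density between $a$ and $b$ relative to the uniform law, where $1/n\le a\le1\le b$. Let $\ell\ge0$ be a function of measures, and let $\mathcal A$ be a set of measures of mass at most $3$. Assume that*

$$
\ell(\gamma)\le B\,\ell(\gamma')\quad\text{whenever }\gamma\in\mathcal A\text{ and }\|\mathbf c(\gamma)-\mathbf c(\gamma')\|_\infty\le n^{-10}.\tag{9}
$$

*Then, for $1\le s\le n/b$,*

$$
E\{s^{N(\Gamma)}\ell(\Gamma)1_{\mathcal A}(\Gamma)\}\le B\,(sb/a)^Jn^{Csb}\,E\,\ell(\Gamma).
$$

*Proof.* Let $\sigma=n^{-10}/2$ and define

$$
\Lambda(z)=\sup\{\ell(\gamma):\gamma\in\mathcal A,\ \|\mathbf c(\gamma)-z\|_\infty<\sigma\},
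$$

with $\sup\emptyset=0$. This function is lower semicontinuous. Let $\Gamma_u$ be the gamma process with rate $n$ and uniform shape measure of mass $u$. For $1\le u\le n$, we have $P(|\Gamma_u|<\sigma)\ge n^{-Cu}$.

The atoms of $\Gamma$ form a Poisson process. Let $\tilde\Gamma$ be obtained by multiplying its intensity by $s$ on masses at least $n^{-3}$. Since $EN(\Gamma)\le Cb\log n$,

$$
E\{s^{N}\ell1_{\mathcal A}(\Gamma)\}\le n^{Csb}E\{\ell1_{\mathcal A}(\tilde\Gamma)\}.
$$

The process $\Gamma_{sb}$ is the sum of $\tilde\Gamma$ and an independent remainder. The remainder has mass below $\sigma$ with probability at least $n^{-Csb}$. Hence

$$
E\{\ell1_{\mathcal A}(\tilde\Gamma)\}\le n^{Csb}E\Lambda(\mathbf c(\Gamma_{sb})).
$$

A gamma process is its total mass times an independent Dirichlet process. The function $\Lambda$ vanishes when the mass exceeds $4$. On $(0,4]$, the ratio of the densities of $|\Gamma_{sb}|$ and $|\Gamma_a|$ is at most $n^{Csb}$. So (7) gives

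$$
E\Lambda(\mathbf c(\Gamma_{sb}))\le(sb/a)^Jn^{Csb}E\Lambda(\mathbf c(\Gamma_a)).
$$

Finally, $\Gamma$ is the sum of $\Gamma_a$ and an independent remainder, whose mass is below $\sigma$ with probability at least $n^{-Cb}$. On that event, (9) gives $\Lambda(\mathbf c(\Gamma_a))\le B\ell(\Gamma)$. Thus $E\Lambda(\mathbf c(\Gamma_a))\le Bn^{Cb}E\ell(\Gamma)$. $\square$

The third lemma says that an approximate quadrature rule with nearly the fewest possible nodes has equally spaced nodes.

**Lemma 3.** *Let $h$ be bounded and almost everywhere positive on $[0,\pi]$. For $m\to\infty$, let $\mu=\sum_{j=1}^Kw_j\delta_{t_j}$ be positive measures on $[0,\pi]$, with $t_1<\dots<t_K$ and $K\le(1+o(1))m$. Suppose that*

$$
\Delta_m:=\sup_q\Big|\int q\,d\mu-\int qh\Big|\to0,
$$

*where $q$ ranges over the cosine polynomials of degree at most $2m$ with $|q|\le1$. Put $t_{K+1}=\pi$. Then*

$$
\frac Km\to1,\qquad\sum_j\Big|t_{j+1}-t_j-\frac\pi K\Big|\to0,\qquad\sum_j\Big|w_j-\int_{t_j}^{t_{j+1}}h\Big|\to0.
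$$

*Proof.* The function $1/(\pi h)$ is bounded away from zero and belongs to $L_1(h\,dt)$. Choose cosine polynomials $v\ge c$ with $\int|vh-1/\pi|\to0$. Let them change so slowly with $m$ that $\|v\|_\infty\Delta_m\to0$, and that both $\deg v$ and the total variation of $1/v$ are $o(m)$.

Put $\omega_j=v(t_j)w_j$ and $m'=m-\deg v$. Then $\sum_j\omega_j\delta_{t_j}$ converges weakly to the uniform law. Define

$$
e(t)=\big(1,\sqrt2\cos t,\dots,\sqrt2\cos(m'-1)t\big)^\top,\qquad A=\sum_j\omega_je(t_j)e(t_j)^\top .
$$

If a matrix $U$ has operator norm at most one, then $e^\top Ue$ is a cosine polynomial of degree below $2m'$, bounded by $2m'$. The hypothesis gives $|\operatorname{tr}U(A-\mathrm{Id})|=o(m)$, uniformly in $U$. So $A-\mathrm{Id}$ has trace norm $o(m)$. Since $A$ has rank at most $K$, we obtain $K/m\to1$.

The $K\times K$ matrix $Q_{ij}=(\omega_i\omega_j)^{1/2}e(t_i)^\top e(t_j)$ has the same nonzero eigenvalues as $A$. Hence $Q-\mathrm{Id}$ also has trace norm $o(m)$, and

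$$
\sum_j|Q_{jj}-1|+\sum_{j<K}|Q_{j,j+1}|=o(m).\tag{10}
$$

Since $Q_{jj}\le2m\omega_j$, at most $C\eta m+o(m)$ nodes lie within $\eta$ of $\{0,\pi\}$. For $t,t'\in[\eta,\pi-\eta]$,

$$
e(t)^\top e(t')=\frac{\sin\{(m'-1/2)(t-t')\}}{2\sin\{(t-t')/2\}}+O(1/\eta).
$$

The fraction is at least $c_\eta m$ when $m'|t-t'|\le\pi-\eta$. Letting $\eta\to0$ slowly, we conclude from (10) that all but $o(m)$ indices satisfy

$$
m\omega_j=1+o(1),\qquad m(t_{j+1}-t_j)\ge\pi-o(1).
$$

The gaps sum to at most $\pi$, and $\sum_j\omega_j\to1$. This gives the second limit and $\sum_j|\omega_j-1/K|\to0$.

As $1/v$ is bounded and has variation $o(m)$, it follows that $\sum_j|w_j-\int_{t_j}^{t_{j+1}}(\pi v)^{-1}|\to0$. Also $\int|(\pi v)^{-1}-h|\to0$, which gives the third limit. $\square$

We now prove the theorem in five steps. Step 1 is a routine contraction argument, following Rousseau (2010) and Shen et al. (2013).

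**Step 1: contraction.** Define the Bernstein–Durrmeyer operator

$$
D_kg=\frac1{k+1}\sum_{j=0}^k\psi_k(\cdot\mid j/k)\int g\,\psi_k(\cdot\mid j/k).
$$

It is positive, preserves constants and integrals, and satisfies $D_kg\to g$ uniformly for continuous $g$. The Legendre polynomial of degree $l$ is an eigenfunction, with eigenvalue

$$
\lambda_l=\prod_{i=1}^l\frac{k+1-i}{k+1+i}
$$

for $l\le k$, and zero for $l>k$ (Derriennic, 1981).

Let $r=\lceil\alpha/2\rceil$, $g_k=\sum_{i=0}^{r-1}(\mathrm{Id}-D_k)^if$ and $p_k^*=D_kg_k=f-(\mathrm{Id}-D_k)^rf$. Since $1-\lambda_l\le\min\{1,l(l+1)/k\}$, summing (3) over dyadic blocks gives

$$
\|p_k^*-f\|_2\le k^{-\alpha/2+o(1)}.\tag{11}
$$

If $\alpha\le2$, then $g_k=f$. If $\alpha>2$, the Legendre series of $f$ converges uniformly, so $f$ is continuous and $g_k\to f$ uniformly. In both cases, for large $k$, the functions $g_k$ and $p_k^*$ are densities bounded above and below. In both models $p_k^*=p_{G_k^*}$, where $G_k^*$ gives mass $(k+1)^{-1}\int g_k\psi_k(\cdot\mid j/k)$ to $j/k$.

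Apply Lemma 1 with $k=\lceil N_n^2\rceil$, $E=[0,1]$ and $\gamma=G_k^*$, and normalize $\Gamma$. With prior probability at least $\exp(-N_nn^{o(1)})$, we have $p_G\ge(1-3/n)p_k^*$ on $Y$. By (11) and Chebyshev's inequality, with probability tending to one,

$$
\int\prod_{i=1}^n\frac{p_G(y_i)}{f(y_i)}\,d\Pi(k,G)\ge\exp(-N_nn^{o(1)}).\tag{12}
$$

For small $\eta>0$, let $N=\lceil N_nn^\eta\rceil$. Consider the sieve on which $k\le n^{2/\beta_3}$ and the stick-breaking weights after the $N$th sum to at most $1/n$. Its complement has prior probability at most

$$
Ce^{-cn^2}+(eM\log n/N)^N\le e^{-N}.
$$

Since $\|\partial_x\psi_k(\cdot\mid x)\|_1\le2k$, the sieve has $L_1$-entropy $O(N\log n)$ at radius $C/n$. The tests of Ghosal et al. (2000, Section 7), with (12), show that the posterior gives exponentially small mass to the complement of the sieve and to $\{H^2(p_G,f)>N\log^2n/n\}$. This holds with probability tending to one.

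On the sieve, $p_G$ gives mass $1-o(1)$ to the points near one of $N$ atoms. This set has length at most $N\log n/\sqrt k$. If $H(p_G,f)\to0$, then $F$ also gives it mass $1-o(1)$, so $\sqrt k\le CN\log n$. As $\eta$ is arbitrary, w.h.p. $\sqrt k\preceq N_n$. In particular $k\le n^3$.

Let $G_n=n^{-1}\sum_i\delta_{\theta_i}$. Given $k$ and the $\theta_i$, the mean of $G$ is $(MG_0+nG_n)/(M+n)$. Convexity of $H^2$ and Markov's inequality give, w.h.p.,

$$
H(p_G,f)\preceq\epsilon_n,\qquad H(p_{G_n},f)\preceq\epsilon_n.\tag{13}
$$

**Step 2: local bounds.** Put $\Gamma=SG$, where $S$ is an independent gamma variable with shape $M+n$ and rate $n$. Given $k$, the posterior law of $\Gamma$ is that of a gamma process with shape $MG_0$ and rate $n$, reweighted by

$$
\ell(\Gamma)=\prod_ip_\Gamma(y_i).
$$

Given also the $\theta_i$, it is a gamma process with shape $MG_0+nG_n$ and rate $n$. Hence w.h.p. every cluster has $\Gamma$-mass at least $n^{-3}$, and $\Gamma$ is at most $C\log n\cdot G_n$ plus a measure of mass $\preceq1/n$. Also $|S-1|\preceq n^{-1/2}$.

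Given $k$ and the other $\theta_j$, the law of $\theta_i$ is proportional to

$$
\psi_k(y_i\mid x_k(\theta))\Big(MG_0+\sum_{j\ne i}\delta_{\theta_j}\Big)(d\theta).
$$

Its normalizing constant is at least $cn^{-2}$. To see this, use the bins containing the points $j/k$ and the identity $\sum_j\psi_k(y\mid j/k)=k+1$. So $\psi_k(y_i\mid x_k(\theta_i))<n^{-5}$ has probability $O(n^{-2})$. Consequently, w.h.p. every $\theta_i$ is near $y_i$.

The points near a cell $\mathcal C$ form an interval of length $O(|\mathcal C|\log^2n)$. By (b), w.h.p.,

$$
p_\Gamma(y_i)\ge n^{-8}\ \text{ for all }i,\qquad G_n(\mathcal C)+\Gamma(\mathcal C)\preceq|\mathcal C|+1/n\ \text{ for all cells }\mathcal C.\tag{14}
$$

For $\gamma\in\{G_n,\Gamma\}$, let $\gamma^\flat$ be the restriction to the cells of length at least $1/n$. The mass removed is $\preceq\sqrt k/n\preceq\epsilon_n^2$. By (8) and (14), $p_{\gamma^\flat}\preceq1$. Thus (13) implies

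$$
\|p_{\gamma^\flat}-f\|_2\preceq\epsilon_n.\tag{15}
$$

Each $\psi_k(\cdot\mid x)$ is analytic and bounded by $Ck$ within distance $c/\sqrt k$ of $I_0$. By Bernstein's theorem on polynomial approximation of analytic functions, $E_m(p_{G_n^\flat},I_0)$ is negligible for $m=\lceil\sqrt k\log^2n\rceil$. Now (3) and (15) give $N_n\preceq\sqrt k$. This proves the first limit in (4). From now on we restrict to $\sqrt k=N_nn^{o(1)}$.

Next we show that, w.h.p.,

$$
1\preceq p_\Gamma\ \text{ and }\ |p_\Gamma'|\preceq\sqrt k\,p_\Gamma\ \text{ on }Y_0,\qquad\|p_\Gamma-f\|_{L_2(Y_0)}\preceq\epsilon_n.\tag{16}
$$

The last bound follows from (15), since the removed cells contribute a negligible amount on $Y_0$. Put $L=\log^{14}n$. The identity

$$
\partial_y\psi_k(y\mid x)=\frac{k(x-y)}{y(1-y)}\,\psi_k(y\mid x)\tag{17}
$$

gives $|p_\Gamma'|\le L\sqrt k\,p_\Gamma+1/n$ on $Y_0$. It remains to bound $p_\Gamma$ from below.

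Mecke's formula for the Poisson process of atoms shows that the posterior expectation of

$$
V=M\iint e^{-nw}\prod_i\Big\{1+\frac{w\,\psi_k(y_i\mid x_k(\theta))}{p_\Gamma(y_i)}\Big\}\,dw\,G_0(d\theta)
$$

equals that of $|\Gamma|$. So $V\le n$ w.h.p.

Suppose that $p_\Gamma\le\kappa/L$ at some point of $Y_0$, where $\kappa$ is a small constant. Then $p_\Gamma\le6\kappa/L$ on an interval $U\subset Y_0$ of length $1/(L\sqrt k)$. For $\theta,y\in U$, the kernel is at least $c\sqrt k$.

Take $\theta\in U$ and $w\in[C\kappa|U|,2C\kappa|U|]$. Each observation in $U$ contributes a factor of at least $e$ to the product. By (b), the integrand is at least $\exp\{(c-2C\kappa)n|U|\}$. Since $n|U|$ exceeds a positive power of $n$, this contradicts $V\le n$ for small $\kappa$. Thus (16) holds.

**Step 3: few clusters near the endpoints.** Let $E$ be the union of the bins meeting $\{\theta:t(\theta)\notin[\delta,\pi-\delta]\}$. It meets $R\le C\delta\sqrt k$ cells.

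Condition on $k$ and on $\Gamma$ outside $E$. The restriction of $\Gamma$ to $E$ is then a gamma process of rate one, reweighted by $\ell_1=e^{-(n-1)\Gamma(E)}\ell(\Gamma)$. Let $\mathcal B$ be the event that $|\Gamma|\le2$ and $\min_ip_\Gamma(y_i)\ge n^{-8}$. By Lemma 1, the normalizing constant is at least

$$
c\exp(-R\log^5n)\sup_{\mathcal B}\ell_1.
$$

Before reweighting, the number of atoms of mass at least $n^{-3}$ is Poisson with mean $O(\log n)$. It exceeds $2R\log^5n$ with probability at most $\exp(-2R\log^5n)$. Since $\mathcal B$ holds w.h.p., the number of clusters in $E$ is w.h.p. at most $2R\log^5n=o(\sqrt k)$.

**Step 4: the sharp upper bound.** Fix a small $\eta>0$, with $\alpha(1+\eta)\le1$ in the Bernstein model. Put

$$
J=\lceil(1+\eta)m_k\rceil,\qquad\zeta=\epsilon_n^{1+\eta}.
$$

In this step we identify $\theta$ with $t(\theta)$, and $[0,\pi)$ with $\mathbb R/\pi\mathbb Z$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[\delta,\pi-\delta]$ and to zero off $[\delta/2,\pi-\delta/2]$, with $|\chi^{(j)}|\le C_j\delta^{-j}$.

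Let $g$ be the density of $MG_0$ relative to the uniform law in $t$. It is at most a constant $b\ge1$, and at least $a=c\delta$ on the support of $\chi$. Let $\Gamma^\circ$ be a gamma process of rate $n$ whose shape density is $g$ on $[\delta,\pi-\delta]$ and $a$ elsewhere.

Where $0<\chi<1$, the atoms of $\chi\Gamma^\circ$ have intensity $aw^{-1}e^{-nw/\chi}\le gw^{-1}e^{-nw}$. Before reweighting we can therefore write

$$
\Gamma=\chi\Gamma^\circ+\Gamma^r,
$$

where $\Gamma^r$ is independent of $\Gamma^\circ$ and has no mass on $[\delta,\pi-\delta]$. We reweight the pair by $\ell(\Gamma)$, which leaves the posterior of $\Gamma$ unchanged.

Condition on $\Gamma^r$, on the $\theta_i$, and on the summand from which each $\theta_i$ is drawn. Then $\Gamma^\circ$ is a gamma process of rate $n$ whose shape measure has gained unit masses at some of the $\theta_i$. As in Step 2, w.h.p.,

$$
|\Gamma^\circ|\le3,\qquad\Gamma^\circ(\mathcal C)\preceq k^{-1/2}\ \text{ for all cells }\mathcal C.\tag{18}
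$$

Now condition only on $k$ and $\Gamma^r$. Let $\mathcal A$ be the set of measures $\gamma$ that satisfy (18) and for which $p=p_{\chi\gamma+\Gamma^r}$ satisfies (16) and $\min_ip(y_i)\ge n^{-8}$. We verify (9) for the function $\gamma\mapsto\ell(\chi\gamma+\Gamma^r)$, with $B=e^{\sqrt k}$.

Let $\gamma\in\mathcal A$ and $\|\mathbf c(\gamma)-\mathbf c(\gamma')\|_\infty\le n^{-10}$. Integrating translates of the Fejér kernel of degree $\lfloor\sqrt k\rfloor\le J$ shows that $\gamma'(\mathcal C)\preceq k^{-1/2}$ for all cells. Put $\nu=\gamma'-\gamma$ and $d=p_{\chi\nu}$. We claim that

$$
|d|+k^{-1/2}|d'|\preceq\zeta\quad\text{on }Y_0.\tag{19}
$$

Consider first the beta model. Fix $y\in Y_0$, and put $x=\sin^2(t/2)$ and $u=\sqrt k\{t-t(y)\}$. For $|u|\le\log n$,

$$
\chi(t)\psi_k(y\mid x)=\psi_k(y\mid y)\,e^{-u^2/2}\,W(u),\qquad
W(u)=\chi(t)\frac{\psi_k(x\mid x)}{\psi_k(y\mid y)}\,e^{u^2/2-k\mathrm{KL}(x,y)}.
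$$

Every $t$-derivative of fixed positive order of $\chi$, $\log\psi_k(x\mid x)$ and $\mathrm{KL}(x,y)$ is bounded there by a power of $\log n$. For the second function this follows from Stirling's series. Moreover, the Taylor expansion of $\mathrm{KL}(x,y)$ at $t(y)$ begins with $\{t-t(y)\}^2/2$. Hence

$$
|W^{(j)}(u)|\preceq k^{-j/6}\quad\text{for each fixed }j.
$$

Since $k$ exceeds a positive power of $n$, the function $W$ is within $n^{-10}$ of a polynomial of fixed degree with coefficients $\preceq1$. For $|u|>\log n$, both the kernel and its polynomial-times-Gaussian approximation are negligible. Also $\psi_k(y\mid y)\preceq\sqrt k$. So, extending $\nu$ periodically, the bound on $d$ reduces to

$$
\Big|\int h_j\big(\sqrt k\{t-t(y)\}\big)\,d\nu(t)\Big|\preceq\zeta k^{-1/2},\qquad h_j(u)=u^je^{-u^2/2},\tag{20}
$$

for each fixed $j$.

Let $T=2J/\sqrt k$. Split $h_j$ into two parts with a smooth Fourier cutoff equal to one on $[-T+1,T-1]$ and to zero off $[-T,T]$. The low-frequency part involves only the moments of $\nu$ up to order $J$, so it contributes $O(Jn^{-10})$. The high-frequency part is bounded by

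$$
\frac{CT^Ce^{-(T-1)^2/2}}{1+u^2}\preceq\frac{\zeta}{1+u^2}.
$$

Summing over cells, each of which has $|\nu|$-mass $\preceq k^{-1/2}$, proves (20).

By (17), passing to $k^{-1/2}d'$ introduces the factor $\sqrt k(x-y)/\{y(1-y)\}$. This factor also has a polynomial approximation of fixed degree in $u$, to any prescribed power of $1/n$, with coefficients $\preceq1$. The same argument applies and proves (19) for the beta model.

In the Bernstein model, rounding $\theta$ to $x_k^B(\theta)$ changes $u$ by $\preceq k^{-1/2}$. It changes $\psi_k$ and $k^{-1/2}\partial_y\psi_k$ by $\preceq1$ when $\theta$ is near $y$, and negligibly otherwise. The additional error in (19) is $\preceq k^{-1/2}\preceq\epsilon_n^{1/\alpha}\le\zeta$. This is the only use of $\alpha<1$.

Off $Y_0$, the function $d$ is negligible. The Fourier series of $\chi$ gives $|\int_0^1d|=|\int\chi\,d\nu|\le n^{-8}$. Put $h=d/p$ on $Y_0$ and $h=0$ elsewhere. By (16) and (19), $|h|\preceq\zeta$ and $|h'|\preceq\zeta N_n$ on $Y_0$, and

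$$
\Big|\int hf\Big|\le\Big|\int_{Y_0}h(f-p)\Big|+\Big|\int_{Y_0}d\Big|\preceq\zeta\epsilon_n.
$$

Using (c) and $\min_ip(y_i)\ge n^{-8}$, we obtain

$$
\sum_i\log\frac{p(y_i)+d(y_i)}{p(y_i)}\ge\sum_ih(y_i)-\sum_ih(y_i)^2-1\ge-n^{o(1)}N_n\epsilon_n^\eta-1\ge-\sqrt k.
$$

This is (9).

Apply Lemma 2 with $s=\sqrt k/\log n$. The conditional posterior probability that $\Gamma^\circ\in\mathcal A$ and $N(\Gamma^\circ)>(1+\eta)J$ is at most

$$
\exp\{-\eta J\log s+J\log(b/a)+C\sqrt k\}.
$$

This tends to zero, since $\log(b/a)=O(\log\log n)$ and $\log s\ge c\log n$. Every cluster in $[\delta,\pi-\delta]$ is counted by $N(\Gamma^\circ)$, w.h.p. Adding Step 3 and letting $\eta\to0$ slowly gives, w.h.p.,

$$
K_n\le(1+o(1))m_k.\tag{21}
$$

**Step 5: the clusters form a quadrature rule.** Fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)m_k\rfloor$. Let $q$ be a polynomial of degree at most $2m$ with $|q|\le1$ on $[0,1]$. Since

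$$
\int y^l\psi_k(y\mid x)\,dy=\frac{(kx+1)_l}{(k+2)_l},
$$

there is a polynomial $u$ of degree at most $2m$ with $q(x)=\int u\,\psi_k(\cdot\mid x)$ for all $x\in[0,1]$. It satisfies

$$
\lambda_{2m}\|u\|_2^2\le\langle D_ku,u\rangle=\frac1{k+1}\sum_{j=0}^kq(j/k)^2\le1.
$$

As $m=o(k)$, we have $-\log\lambda_{2m}=(1+o(1))(2m)^2/k$. So $\|u\|_2\preceq\epsilon_n^{-(1-\eta)^2}$. By (11) and (15),

$$
\Big|\int q\circ x_k\,dG_n^\flat-\int q\,dG_k^*\Big|=\Big|\int u\,(p_{G_n^\flat}-p_k^*)\Big|\preceq\epsilon_n^\eta.\tag{22}
$$

We simplify both integrals, with errors that are uniform in $q$. Bernstein's inequality $|q'(x)|\le2m\{x(1-x)\}^{-1/2}$ shows that $q\circ x_k^B-q\to0$ uniformly on compact subsets of $(0,1)$. Since each $\theta_i$ is near $y_i$, the measure $G_n$ converges weakly to $F$. Hence the first integral in (22) is $\int q\,dG_n+o(1)$.

The second integral equals $\int(q\circ x_k^B)\,\bar g_k$, where $\bar g_k(\theta)=\int g_k\psi_k(\cdot\mid x_k^B(\theta))$. This averaging operation is an $L_1$-contraction and tends to the identity on continuous functions. So $\bar g_k\to f$ in $L_1$, and the second integral is $\int qf+o(1)$. Thus, w.h.p.,

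$$
\sup_q\Big|\int q\,dG_n-\int qf\Big|=o(1).
$$

Polynomials in $\theta$ are cosine polynomials in $t(\theta)$ of the same degree. Let $\eta\to0$ slowly. By (21), Lemma 3 applies to the image of $G_n$ under $t$, with $h(t)=f(\sin^2(t/2))\sin(t)/2$, along every sequence of outcomes in events of probability tending to one. This proves (4) and (5). $\square$

### 3.3 Proof of Theorem 3

The assumptions are preserved by affine changes of variable, and $m_k|I|$ is invariant. So we take $I=[0,\pi]$. We follow Section 3.2 with $t(\theta)=\theta$, the normal kernel, and cells of equal length $k^{-1/2}$ covering $\mathbb R$. Property (a) is replaced by $\max_i|y_i|\le C\sqrt{\log n}$. The lower bound in (b) is needed, and holds, only on compact sets.

Condition (6) gives (12), by Lemma 8.1 of Ghosal et al. (2000). In the sieve of Step 1, require $e^{-n^2}\le k\le n^4$, and require the first $N$ atoms to lie in $[-n,n]$. The complement again has prior probability at most $e^{-N}$. Using a grid for $\log k$, the entropy is again $O(N\log n)$. Hence (13) and $\sqrt k\preceq N_n$ follow as before. Also $k\ge c$ w.h.p., since $p_G\le\sqrt k$ and $H(p_G,f)\to0$.

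In Step 2, the normalizing constant of the conditional law of $\theta_i$ is at least $Mp_{G_0}(y_i)\ge n^{-C}$, because $G_0$ is normal. So each $\theta_i$ is near $y_i$, and (14) holds with another fixed power in place of $n^{-8}$. This suffices, since in Step 4 that bound is compared only with negligible quantities.

All cells are longer than $1/n$, so (15) holds on $\mathbb R$ without truncation. The kernel is analytic and $O(\sqrt k)$ in a strip of width $k^{-1/2}$, which gives $N_n\preceq\sqrt k$. The proof of (16) applies with $\partial_y\psi_k=k(\theta-y)\psi_k$.

Step 4 applies with $W(u)=\chi(t)$, and with the part of $\Gamma$ outside $[0,\pi]$ included in $\Gamma^r$. It bounds the number of clusters in $[\delta,\pi-\delta]$ by $(1+o(1))m_k$. In place of Step 3, apply this bound to an interval containing $I$ in its interior, and let that interval decrease to $I$. We get $K\le(1+o(1))m_k$ w.h.p.

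It remains to replace Step 5. Fix $\eta\in(0,1/2)$ and a smooth function $\chi_0$ with values in $[0,1]$ and support in $(0,\pi)$. Let $m=\lfloor(1-2\eta)m_k\rfloor$, and let $q$ be a cosine polynomial of degree at most $2m$ with $|q|\le1$.

Let $q_1$ be the part of $\chi_0q$ with frequencies $|\xi|\le2(1-\eta)m_k$. Then $q_1-\chi_0q$ is uniformly negligible, and $\|q_1\|_2\le\sqrt\pi$. Define $u$ by $\hat u(\xi)=e^{\xi^2/(2k)}\hat q_1(\xi)$. Then

$$
\int q_1\,dG_n=\int u\,p_{G_n},\qquad\|u\|_2\le\sqrt\pi\,\epsilon_n^{-(1-\eta)^2}.
$$

Let $f_1$ be the part of $f$ with frequencies at most $\sqrt k/\log n$. The assumption on $\hat f$ and (15) give $\|p_{G_n}-f_1\|_2\preceq\epsilon_n$. On the spectrum of $f_1$, the multiplier $e^{\xi^2/(2k)}$ is $1+o(1)$. Therefore, uniformly in $q$,

$$
\int\chi_0q\,dG_n=\int uf_1+o(1)=\int\chi_0qf+o(1).
$$

Since $G_n\to F$ weakly, we may let $\chi_0$ increase to the indicator of $(0,\pi)$ and $\eta$ decrease to zero, both slowly. Lemma 3, applied to the restriction of $G_n$ to $I$ with $h=f$, completes the proof. $\square$

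## References

ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *The Annals of Statistics* 2 1152–1174.

ASCOLANI, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

ASCOLANI, F., LIJOI, A., REBAUDO, G. & ZANELLA, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* 110 551–558.

BARRIENTOS, A. F., JARA, A. & QUINTANA, F. A. (2015). Bayesian density estimation for compositional data using random Bernstein polynomials. *Journal of Statistical Planning and Inference* 166 116–125.

BARRIENTOS, A. F., JARA, A. & WEHRHAHN, C. (2017). Posterior convergence rate of a class of Dirichlet process mixture model for compositional data. *Statistics & Probability Letters* 120 45–51.

DERRIENNIC, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory* 31 325–343.

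GHOSAL, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *The Annals of Statistics* 29 1264–1280.

GHOSAL, S., GHOSH, J. K. & VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics* 28 500–531.

GHOSAL, S. & VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics* 29 1233–1263.

KILLIP, R. & NENCIU, I. (2004). Matrix models for circular ensembles. *International Mathematics Research Notices* 2004 2665–2701.

KRUIJER, W., ROUSSEAU, J. & VAN DER VAART, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4 1225–1257.

KRUIJER, W. & VAN DER VAART, A. W. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *Journal of Statistical Planning and Inference* 138 1981–1992.

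LANDAU, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica* 117 37–52.

LO, A. Y. (1984). On a class of Bayesian nonparametric estimates I: Density estimates. *The Annals of Statistics* 12 351–357.

MA, Y., WU, Y. & YANG, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

MILLER, J. W. & HARRISON, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research* 15 3333–3370.

NAKANO, F., TRINH, H. D. & TRINH, K. D. (2025). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. Preprint.

PETRONE, S. (1999). Bayesian density estimation using Bernstein polynomials. *The Canadian Journal of Statistics* 27 105–126.

RAJKOWSKI, Ł. (2019). Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Analysis* 14 477–494.

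ROUSSEAU, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *The Annals of Statistics* 38 146–180.

SETHURAMAN, J. & TIWARI, R. C. (1982). Convergence of Dirichlet measures and the interpretation of their parameter. In S. S. Gupta & J. O. Berger, eds., *Statistical Decision Theory and Related Topics III*, vol. 2. Academic Press, 305–315.

SHEN, W., TOKDAR, S. T. & GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100 623–640.

SIMON, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. Providence, USA: American Mathematical Society.
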